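# Ruler-and-Compass Construction of Weber Trees with Arbitrary Weights in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We treat the planar Weber problem on a given tree with $n$ distinct terminals and $n-2$ facilities of valency 3. The three weights at each facility are assumed to satisfy the strict triangle inequalities. The classical exact solution by phantom terminals has $2^{n-2}$ variants. We prove that $n^{O(\log n)}$ exact arithmetic operations, square roots and comparisons suffice to construct an optimal network whose collisions all occur at terminals, or to establish that there is none. This bound does not depend on the weights or the coordinates. It becomes polynomial for trees of bounded Strahler order, and for the weights of branched transport with a fixed exponent less than 1. We also bound the number of variants that occur when one terminal wanders over the plane.

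## 1. Introduction

Let $T$ be a tree with $n\ge3$ leaves (*terminals*) placed at given points $P_1,\dots,P_n$ of the plane. Its other $n-2$ vertices (*facilities*) have valency 3, and its edges carry positive weights. The *multifacility Weber problem* on $T$ asks for the positions $W_v$ of the facilities that minimize the cost
$$
F=\sum_{vw\in T} m_{vw}\,|W_vW_w| . \tag{1.1}
$$

The case $n=3$ was solved by Launhardt [7]. The case $n=4$ was treated by Pick in the appendix to Weber's book [12]. Uteshev and Semenova [10] justified Pick's construction and supplied explicit formulae and existence conditions. For $n\ge5$ they propose to replace two terminals by one *phantom* terminal, repeatedly, and they note that this reduction has to be supplemented by suitable conditions. The reduction goes back to Melzak [9] for equal weights and to Gilbert [3] for unequal ones. See [11] for the resulting cost formula.

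The difficulty is that each phantom terminal has two possible positions. Trying all $2^{n-2}$ combinations does give the solution by radicals conjectured in [10], provided no edge collapses, but it takes exponential time. For equal weights, Hwang [4] found a local rule that selects the positions in linear time. Hwang and Weng [5] then treated Steiner trees with collisions at terminals in $O(n^2)$ time.

For unequal weights the local rule fails (Example 2.1). Lippmann, Fita Sanmartín and Hamprecht [8, Section 3.2] name the $2^{n-2}$ combinations and the collapsed edges as the two obstacles to the weighted construction, and note that both have been overcome for equal weights. We know of no earlier subexponential bound for the exact construction with arbitrary weights. Approximate solutions can, of course, be computed efficiently [13].

The present paper addresses both obstacles. Call an edge of zero length *collapsed*. Call a network *full* if it has no collapsed edge, and *regular* if every collapsed edge lies on a path of collapsed edges ending at a terminal. Some restriction of this kind is needed, since a facility of higher valency away from the terminals cannot in general be located by radicals [1].

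By an *operation* we mean one exact addition, subtraction, multiplication, division, square root or comparison of real numbers. Bit complexity is not considered. For distinct terminals, and weights satisfying the strict triangle inequalities at each facility, we prove the following (Theorem 5.1 and its Corollary).

* A regular optimal network can be constructed, or shown not to exist, in $n^{O(s)}$ operations. Here $s\le\log_2 n$ is the Strahler order of $T$.
* For the weights of branched transport with a fixed exponent less than 1, the number of operations is polynomial for every $T$. For full networks it is $O(n^2)$.

Section 2 collects the analytics of phantom terminals. In Section 3 we show that when the top edge of a network turns, the other edges turn in the same sense, even if some phantom terminals change sides. Section 4 contains the main estimate: along a path of $k$ facilities with fixed side branches, only $O(k^3)$ of the $2^k$ variants can occur. The construction is given in Section 5. Section 6 deals with a wandering terminal and gives a quadratic lower bound for the number of variants.

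The idea of merging one-parameter families of rays from the leaves upwards is taken from the luminary algorithm of [5]. The monotonicity inequality of Section 2 and the decomposition of a tree into paths are standard. The new ingredients are Theorems 3.1 and 4.1.

## 2. Phantom Terminals: Analytics

We identify the plane with $\mathbb C$ and write $\langle z,w\rangle=\operatorname{Re}(\bar zw)$ and $z\times w=\operatorname{Im}(\bar zw)$. The following assumptions are in force throughout.

**Assumption 1.** The terminals are pairwise distinct.

**Assumption 2.** The three weights at each facility satisfy the strict triangle inequalities.

Root $T$ at $P_n$, and let $v_*$ be the facility adjacent to the root. For a vertex $v$ other than the root, let $m_v$ be the weight of the edge above $v$, and let $e_v$ be the vector from $W_v$ to its parent. For a leaf, $W_v$ is its terminal. The *branch* $T_v$ consists of $v$ and its descendants. The children of a facility $v$ are denoted by $a$ and $b$.

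The function (1.1) is convex. Hence a network is optimal if and only if there are *forces* $f_v\in\mathbb C$ such that
$$
f_v=f_a+f_b\ \text{ at each facility},\qquad |f_v|\le m_v,\qquad \langle f_v,e_v\rangle=m_v|e_v| . \tag{2.1}
$$
In particular, $f_v=m_ve_v/|e_v|$ unless the edge is collapsed.

A *solution on $T_v$ with upper end $X$* is a choice of positions and forces satisfying (2.1) on $T_v$ and on the edge above $v$, with the parent of $v$ placed at $X$.

**Theorem 2.1.** *Consider two solutions on $T_v$, with forces $f_w,f_w'$ and upper ends $X,X'$.*

1. *We have $\langle f_v-f_v',X-X'\rangle\ge0$. The inequality is strict if $e_v\ne0$ and $f_v\neq f_v'$.*
2. *If $f_v=f_v'$, or if $X=X'$ is not a terminal of $T_v$, then all the forces coincide.*
3. *We have $f_v\times X=f_v\times W_v=\sum_j f_j\times P_j$, where the sum is over the leaves of $T_v$.*

**Proof.** The leaves are fixed and the forces are conserved at the facilities, so
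$$
\langle f_v-f_v',X-X'\rangle=\sum_{w\in T_v}\langle f_w-f_w',e_w-e_w'\rangle .
$$
Each summand equals $(m_w|e_w|-\langle f_w',e_w\rangle)+(m_w|e_w'|-\langle f_w,e_w'\rangle)\ge0$. It vanishes only if $f_w=f_w'$ or $e_w=e_w'=0$. This proves 1.

Under either hypothesis of 2 the sum is zero, so every edge with $f_w\ne f_w'$ is collapsed. By conservation, no facility is incident to exactly one such edge. If such edges exist, they therefore contain a path joining two leaves, or a leaf and the upper end. The first case contradicts Assumption 1, and the second contradicts the hypothesis.

Statement 3 follows by induction from $f_w\times e_w=0$. □

A *state* of $v$ is a regular network on $T_v$ together with forces satisfying (2.1) inside $T_v$ and $|f_v|=m_v$. Its *direction* is $u_v=f_v/m_v$. Its *ray* is the open half-line $\{W_v+tu_v:t>0\}$, and its *line* is the line containing the ray. Each point of the ray is the upper end of a solution on $T_v$.

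By Theorem 2.1, states with different directions have disjoint rays. States with the same direction have the same forces and the same line.

A facility is *free* in a state if neither edge to its children is collapsed. Otherwise it is *attached*: a path of collapsed edges joins it to a leaf of its branch.

In the weight triangle $\{m_v,m_a,m_b\}$, let $\alpha_a$ and $\alpha_b$ be the angles that the sides $m_a$ and $m_b$ make with the side $m_v$. Put $\gamma_v=\alpha_a+\alpha_b\in(0,\pi)$. Then
$$
m_v^2=m_a^2+m_b^2+2m_am_b\cos\gamma_v .
$$
The numbers $e^{i\alpha_a}$ and $e^{i\alpha_b}$ are obtained from the weights with one square root. If $v$ is free, the state restricts to states of $a$ and $b$, and
$$
u_a=e^{-i\sigma\alpha_a}u_v,\qquad u_b=e^{i\sigma\alpha_b}u_v \tag{2.2}
$$
for some $\sigma=\sigma_v\in\{+1,-1\}$. We call $\sigma_v$ the *sign* of $v$.

A *fan* of $v$ is a family of states, one for each direction $u$ in an arc $I$, such that
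$$
W_v=Q+r(u)\,u,\qquad r(u)\ge0\ \text{ on } I .
$$
Here $Q$ is a fixed point, the *phantom terminal* of the fan, and $r$ is an $\mathbb R$-linear function. The states of a leaf form one fan, with $Q$ the terminal, $r=0$ and $I$ the whole circle. All other arcs will lie in open half-circles. An arc may or may not contain its ends, and it may be a single point.

**Theorem 2.2.** *Fix fans $(I_a,Q_a,r_a)$ of $a$ and $(I_b,Q_b,r_b)$ of $b$, and a sign $\sigma$. With $u_a,u_b$ given by (2.2) for $u_v=u$, put*
$$
\rho_a=\frac{(Q_b-Q_a)\times u_b}{\sigma\sin\gamma_v},\qquad \rho_b=\frac{(Q_b-Q_a)\times u_a}{\sigma\sin\gamma_v}. \tag{2.3}
$$
*The states in which $v$ is free with sign $\sigma$, and which restrict to the given fans, form a fan, possibly empty. Its arc is given by*
$$
u_a\in I_a,\qquad u_b\in I_b,\qquad \rho_a>r_a(u_a),\qquad \rho_b>r_b(u_b), \tag{2.4}
$$
*and*
$$
Q=\frac{m_ae^{i\sigma\alpha_a}Q_a+m_be^{-i\sigma\alpha_b}Q_b}{m_v},\qquad r(u)=\frac{m_a\rho_a+m_b\rho_b}{m_v}. \tag{2.5}
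$$

**Proof.** The lines of the two children meet at $W_v=Q_a+\rho_au_a=Q_b+\rho_bu_b$. The inequalities in (2.4) say that this point belongs to both rays. They are strict and linear in $u$, so (2.4) defines an arc in an open half-circle.

By (2.2) and (2.5), $\bar f_vQ=\bar f_aQ_a+\bar f_bQ_b$. Therefore $\bar f_v(W_v-Q)=m_a\rho_a+m_b\rho_b>0$, which gives $W_v=Q+r(u)u$. □

Thus each vector of signs yields one candidate for the full network, together with explicit conditions for its existence. The next example shows that a sign cannot be read off from the neighbouring terminals, as it can in the equal-weighted rule of [4].

**Example 2.1.** Let $P_1=(0,16)$, $P_2=(0,-9)$, $P_3=(0,-48)$ and $P_4=(\pm18,3)$. Minimize
$$
3|P_1W_1|+4|P_2W_1|+5|W_1W_2|+5|P_3W_2|+8|P_4W_2| .
$$

**Solution.** Conditions (2.1) hold at $W_1=(\pm12,0)$, $W_2=(\pm14,0)$, with cost 420. Both networks are full, so both persist when $P_3$ is moved slightly off the line $P_1P_2$, to either side. Hence the side of $P_1P_2$ on which $W_1$ lies is not determined by $P_1$, $P_2$ and $P_3$. □

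## 3. Rotation of the Network: Geometry

For two states $x,x'$, let $\delta_w\in[0,2\pi)$ be the counterclockwise angle from $u_w$ to $u_w'$.

**Theorem 3.1.** *Let $v$ be free in two states with different directions, and let its signs be $\sigma,\sigma'$. Then $\delta_a$ and $\delta_b$ are positive, and the equalities*
$$
\delta_a=\delta_v-(\sigma'-\sigma)\alpha_a,\qquad \delta_b=\delta_v+(\sigma'-\sigma)\alpha_b \tag{3.1}
$$
*hold between real numbers, not merely modulo $2\pi$.*

**Proof.** For $\sigma=\sigma'$ this is clear. Interchanging the states if necessary, let $\sigma=-1$ and $\sigma'=+1$. Put $\varphi=\delta_v/2\in(0,\pi)$, and rotate the plane so that $u_v=e^{-i\varphi}$ and $u_v'=e^{i\varphi}$. The two triangles of forces are then mirror images in the real axis, and
$$
f_a'-f_a=2im_a\sin(\varphi-\alpha_a),\qquad f_b'-f_b=2im_b\sin(\varphi+\alpha_b).
$$

Let $h=\operatorname{Im}(W_v'-W_v)$. Apply Theorem 2.1 to $a$ and to $b$, with upper ends $W_v$ and $W_v'$. It shows that each of the two sines is either zero or has a positive product with $h$. The sum of the two differences is $2im_v\sin\varphi$, so at least one sine is positive. Hence $h>0$.

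Suppose that one sine is zero. Then the two states of that child have the same horizontal direction, and so the same horizontal line. This line contains $W_v$ and $W_v'$, which contradicts $h>0$.

So both sines are positive. Since $\varphi-\alpha_a\in(-\pi,\pi)$ and $\varphi+\alpha_b\in(0,2\pi)$, both angles lie in $(0,\pi)$. Their doubles are $\delta_a$ and $\delta_b$. □

List $N\ge2$ states with different directions in counterclockwise cyclic order. A pair $(x,x')$ of consecutive states will be called a *gap*. There are $N$ gaps.

**Corollary.** *Let $v$ be free in all these states. Then their restrictions to $a$ have different directions and the same cyclic order, and so do their restrictions to $b$. The sign of $v$ changes from $-1$ to $+1$ in fewer than $\pi/\gamma_v$ gaps, and from $+1$ to $-1$ in equally many.*

**Proof.** Sum (3.1) over all gaps. The positive numbers $\delta_a$ add up to $2\pi$, and so do the numbers $\delta_b$. This is the first statement. In a gap where the sign changes from $-1$ to $+1$ we have $\delta_b=\delta_a+2\gamma_v>2\gamma_v$, which gives the second. □

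## 4. A Chain of Facilities

The last estimate is of no use when the weight triangles are nearly flat. We now prove one that does not involve the weights.

Consider a path $v_0,v_1,\dots,v_k$ with $k\ge1$, in which $v_j$ has the children $a=v_{j-1}$ and $b=b_j$.

**Theorem 4.1.** *Fix points $Z_0,\dots,Z_k$. Consider states of $v_k$ in which $v_1,\dots,v_k$ are free, $W_{v_0}=Z_0$, and each restriction to $b_j$ belongs to a fan with phantom terminal $Z_j$. These states have at most $10k^3$ different sign vectors $(\sigma_1,\dots,\sigma_k)$.*

**Proof.** Write $X_j$, $f_j$, $u_j$ and $\ell_j$ for the position, force, direction and line of $v_j$. Write $g_j$ for the force of $b_j$. For $j\ge1$, the vector $X_j-X_{j-1}$ is a positive multiple of $f_{j-1}$, and $X_j-Z_j$ is a positive multiple of $g_j$. By (2.2), the point $Z_j$ lies strictly to the right of $\ell_{j-1}$ if $\sigma_j=+1$, and strictly to the left if $\sigma_j=-1$.

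**(I) Reduction to pairs of indices.** Choose one state for each sign vector, and let their number be $N\ge2$. Their directions are different, since the direction determines the forces. By the Corollary to Theorem 3.1, they have the same cyclic order at every $v_j$.

Say that an index $j$ *opens* a gap $(x,x')$ if $(\sigma_j,\sigma_j')=(-1,+1)$, and *closes* it if $(\sigma_j,\sigma_j')=(+1,-1)$. Let $G$ be the number of gaps closed by at least one index. Each index opens as many gaps as it closes, hence at most $G$. Every gap is opened or closed by some index, so
$$
N\le(k+1)G. \tag{4.1}
$$

Assign a pair $(p,q)$ to each gap that has a closing index. Here $q$ is the least closing index, and $p$ is the greatest opening index below $q$. Put $p=0$ if there is no such opening index. The signs of $x$ and $x'$ then agree for $p<j<q$.

We shall prove that each pair is assigned to at most five gaps. This gives $G\le5k(k+1)/2$, and the theorem follows from (4.1).

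Fix $(p,q)$. If $p\ge1$ and $\gamma_{v_p}\ge\pi/2$, then $p$ opens at most one gap, by the same Corollary. So we may assume that either $p=0$, or the angle $\beta$ between $f_p$ and $g_p$ is acute.

For a gap, put $u=u_{q-1}$ and $u'=u_{q-1}'$. The open sectors from $u$ to $u'$ that belong to different gaps are disjoint. At most four of them have angle $\pi/2$ or more. It remains to show that at most one gap with the pair $(p,q)$ has an acute sector. Below we consider only such gaps.

**(II) An auxiliary phantom terminal.** Since the signs agree between $p$ and $q$, there are numbers $c_p,\dots,c_{q-1}$ such that
$$
f_p=c_pu,\quad f_p'=c_pu',\qquad g_j=c_ju,\quad g_j'=c_ju'\quad(p<j<q).
$$
Their sum is the weight $M$ of the edge above $v_{q-1}$. Put
$$
C=\frac1M\sum_{j=p}^{q-1}\bar c_jZ_j,\qquad \eta=\bar f_p\,(X_p-Z_p),\qquad \eta'=\overline{f_p'}\,(X_p'-Z_p).
$$
The point $C$ is the phantom terminal that the chain would have if it started at $Z_p$. If $p=0$, then $\eta=\eta'=0$. If $p\ge1$, then $p$ opens the gap, and so
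$$
\eta=\tau e^{-i\beta},\qquad \eta'=\tau'e^{i\beta}\qquad\text{with }\tau,\tau'>0. \tag{4.2}
$$

Let $d_p,\dots,d_{q-1}$ and $\widetilde C$ be the corresponding data of any gap under consideration, possibly the same one. Put $D_j=d_p+\dots+d_j$. Telescoping gives
$$
M\bar u\,(X_{q-1}-\widetilde C)-\overline{(d_p/c_p)}\,\eta
=\sum_{j=p+1}^{q-1}\Big[\overline{uD_{j-1}}\,(X_j-X_{j-1})+\overline{ud_j}\,(X_j-Z_j)\Big]. \tag{4.3}
$$
The moduli $|D_{j-1}|$ and $|d_j|$ are edge weights, so they do not depend on the gap. For $d=c$, every term on the right is a positive real number. Therefore the right-hand side is real for $d=c$, and its real part is greatest for $d=c$. The same holds with $x'$ in place of $x$.

**(III) Position of $C$.** Take the imaginary part of (4.3) with $d=c$. This gives $M\,u\times(X_{q-1}-C)=\operatorname{Im}\eta\le0$. For $x'$ the corresponding quantity is $\operatorname{Im}\eta'\ge0$. Thus $C$ lies weakly to the left of $\ell_{q-1}$ and weakly to the right of $\ell_{q-1}'$.

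Since $q$ closes the gap, $Z_q$ lies strictly to the right of $\ell_{q-1}$ and strictly to the left of $\ell_{q-1}'$. The vector
$$
y=C-Z_q
$$
therefore satisfies $u\times y>0>u'\times y$. So it lies in the open sector of the gap.

**(IV) Extremality of $C$.** Put $\kappa=\overline{(d_p/c_p)}-1$. Since $|d_p|=|c_p|$, we have $\operatorname{Re}\kappa\le0$. Comparing the real parts of (4.3) for $c$ and for $d$, we obtain
$$
M\langle u,\widetilde C-C\rangle\ge-\operatorname{Re}(\kappa\eta),\qquad
M\langle u',\widetilde C-C\rangle\ge-\operatorname{Re}(\kappa\eta').
$$
Put $z=u+u'$ if $p=0$, and $z=u/\tau+u'/\tau'$ if $p\ge1$. This vector lies in the open sector of the gap and does not depend on $d$. In the second case, (4.2) gives $M\langle z,\widetilde C-C\rangle\ge-2\cos\beta\,\operatorname{Re}\kappa\ge0$. So in both cases
$$
\langle z,\widetilde C-C\rangle\ge0. \tag{4.4}
$$

**(V) The contradiction.** Suppose there are two such gaps, with vectors $y,z$ and $\tilde y,\tilde z$. The sectors are acute, so (4.4) yields
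$$
\langle z,\tilde y\rangle\ge\langle z,y\rangle>0,\qquad \langle\tilde z,y\rangle\ge\langle\tilde z,\tilde y\rangle>0 .
$$
Consequently
$$
(z\times\tilde z)(y\times\tilde y)=\langle z,y\rangle\langle\tilde z,\tilde y\rangle-\langle z,\tilde y\rangle\langle\tilde z,y\rangle\le0 . \tag{4.5}
$$

On the other hand, the sectors are disjoint and acute, and the angle between $z$ and $\tilde y$ is acute. Hence the sector containing $\tilde y$ and $\tilde z$ does not meet the line $\mathbb Rz$. Likewise, the sector containing $y$ and $z$ does not meet the line $\mathbb R\tilde y$. So $z\times\tilde z$ and $y\times\tilde y$ both have the sign of $z\times\tilde y\ne0$. This contradicts (4.5). □

## 5. General Tree: Construction

The *Strahler order* $s(v)$ is defined as follows. It is $0$ for a leaf. For a facility, name the children so that $s(a)\ge s(b)$, and put $s(v)=\max\{s(a),s(b)+1\}$. The branch $T_v$ has at least $2^{s(v)}$ leaves. Put
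$$
s=s(v_*)\le\log_2n,\qquad \Gamma=\sum_{\text{facilities }v}\frac1{\gamma_v}.
$$

**Theorem 5.1.** *Let Assumptions 1 and 2 be fulfilled.*

*(a) One can construct a full optimal network for (1.1), or establish that there is none, in*
$$
O\big(n\cdot\min\{n(10n^3)^s,\ \Gamma\}\big)
$$
*operations.*

*(b) One can construct a regular optimal network, or establish that there is none, in*
$$
\min\{n^{O(s)},\ n^{O(1)}\Gamma\}
$$
*operations.*

*In particular, $n^{O(\log n)}$ operations suffice in both cases, for all weights and coordinates.*

**Proof.** Going up from the leaves, we build for each vertex $v$ a cyclically ordered list of $N_v$ fans with two properties.

* The arcs of the fans are disjoint.
* For every state of $v$ there is a listed state with the same direction whose ray contains the ray of the given state.

In case (a) only full states are considered. A fan is stored as the triple $(I,Q,r)$, with pointers to the data from which it was built. The ends of arcs are stored as vectors.

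A ray of a fan contains a point $X$ if and only if $X\ne Q$, the direction $u=(X-Q)/|X-Q|$ lies in $I$, and $|X-Q|>r(u)$. So a list can be searched for a ray through a given point in $O(N_v)$ operations.

**(I) Free fans.** For each $\sigma=\pm1$, rotate the lists of $a$ and $b$ according to (2.2) and intersect them in one simultaneous pass. This gives $O(N_a+N_b)$ pairs of fans. Apply Theorem 2.2 to each pair, discard the empty results, and merge the lists obtained for the two signs. The whole step takes $O(N_a+N_b)$ operations.

The resulting arcs are disjoint, because the direction of $v$ determines $\sigma$, $u_a$ and $u_b$. The second property of the list holds for every state in which $v$ is free: replace its restrictions to $a$ and $b$ by listed ones.

In case (a) the list is now complete. A full optimal network exists if and only if a listed ray of $v_*$ contains $P_n$. The facilities are then recovered by following the pointers.

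**(II) Ties.** Steps (II) and (III) are needed only in case (b). Let $P$ be a terminal outside $T_c$. A *tie* of $c$ to $P$ is a solution on $T_c$ with upper end $P$ that is regular when the upper end is counted as a leaf. By Theorem 2.1, all such ties have the same force $f_c$, which we denote by $\phi(c,P)$.

A tie exists in exactly the following cases:

* a listed ray of $c$ contains $P$;
* $c$ is a facility, both its children have ties to $P$, and the sum of their forces has modulus at most $m_c$.

In the second case $c$ is placed at $P$. We compute the ties of $c$ to all terminals outside $T_c$ as soon as the list of $c$ is known. A regular optimal network is the same thing as a tie of $v_*$ to $P_n$.

**(III) Attached fans.** Let $P=w_0,w_1,\dots,w_d=v$ be the path from a leaf of $T_v$ to $v$, and let $c_i$ be the other child of $w_i$. A state in which this path is collapsed consists of ties of $c_1,\dots,c_d$ to $P$ and a direction $u$ such that
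$$
\Big|m_vu-\sum_{l>i}\phi(c_l,P)\Big|\le m_{w_i}\qquad(0\le i<d).
$$
These directions form a set $A_P$ that is an intersection of at most $n$ arcs, so it has at most $n$ components. They give fans with $Q=P$ and $r=0$. We now remove the repeated directions.

Suppose that a direction of $A_P$ also belongs to a state in which $v$ is free. The two states have the same forces, and $f_a,f_b$ are not parallel. Statement 3 of Theorem 2.1, applied to $a$ and $b$, shows that $W_v=P$ in both states. At most one direction of $a$ and one direction of $b$ have rays through $P$. So there is at most one such direction of $v$, and we delete it from $A_P$.

Suppose next that a direction belongs to $A_P$ and to $A_{P'}$. The two states have the same line, so the direction is parallel to $P-P'$. We delete it from the set of the terminal that lies further ahead in this direction.

These deletions preserve the second property of the list. After subdividing long arcs, we are left with $O(n^2)$ attached fans, which we add to the list.

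Altogether, the construction takes $O(n\max_v N_v)$ operations in case (a) and $n^{O(1)}\max_vN_v$ operations in case (b). It remains to bound $N_v$.

**(IV) The bound in terms of $\Gamma$.** Suppose $v$ has at least two free fans, and choose one state in each. In every gap, at least one of three things changes: the sign of $v$, the fan of $a$, or the fan of $b$.

The restrictions to $a$ keep their cyclic order, and the fans of $a$ have disjoint arcs. So the fan of $a$ changes in at most $N_a$ gaps. The same holds for $b$. The sign changes in fewer than $2\pi/\gamma_v$ gaps.

Hence there are at most $N_a+N_b+2\pi/\gamma_v$ free fans. By induction,
$$
N_v\le n+2\pi\Gamma\ \text{ in case (a)},\qquad N_v=O(n^3+\Gamma)\ \text{ in case (b)}. \tag{5.1}
$$
Note that $\Gamma>(n-2)/\pi$.

**(V) The bound in terms of $s$.** Descend from a facility $v$ to a leaf, always taking the child $a$. This gives a path $v=v_k,\dots,v_0$ whose side children satisfy $s(b_j)\le s(v)-1$. Put $B=\sum_jN_{b_j}$, and choose one state from each fan of $v$.

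For each chosen state, let $h$ be the greatest index such that $v_h$ is not a free facility. Group the states by $h$ and by the fan of $v_h$. There is one group in case (a), and there are $O(kn^2)$ groups in case (b). Within a group, $W_{v_h}$ is a fixed terminal.

Order a group cyclically. By the Corollary to Theorem 3.1, this order is inherited by every $b_j$ with $j>h$. So there are at most $B$ gaps in which the fan of some $b_j$ changes. These gaps cut the group into at most $B$ runs.

Within a run, all the side fans are fixed. Its states come from different fans of $v$, so they have different sign vectors $(\sigma_{h+1},\dots,\sigma_k)$. By Theorem 4.1, a run contains at most $10k^3$ states.

Thus $N_v\le10n^3B$ in case (a). In case (b), $N_v\le Kn^6B$ with an absolute constant $K\ge1$. The branches $T_{b_j}$ are disjoint. So if $n_v$ is the number of leaves of $T_v$, induction on $s(v)$ gives
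$$
N_v\le n_v(10n^3)^{s(v)}\ \text{ in case (a)},\qquad N_v\le n_v(Kn^6)^{s(v)}\ \text{ in case (b)}. \tag{5.2}
$$
The theorem follows from (5.1) and (5.2). □

In *branched transport* [3, 8], the terminals carry supplies and demands with zero sum. These determine the flow $\mu_v$ through each edge of $T$. The weights are $m_v=|\mu_v|^\nu$, with an exponent $0\le\nu<1$.

**Corollary.** *Let Assumption 1 be fulfilled.*

1. *Let the weights be those of branched transport with a fixed exponent $\nu<1$, and let all edge flows be nonzero. Then task (a) takes $O(n^2)$ operations, and task (b) takes polynomially many.*
2. *Let the weights be integers not exceeding $H$ and satisfying Assumption 2. Then task (a) takes $O(n^2\sqrt H)$ operations.*

**Proof.** 1. After scaling, the weights at a facility are $x^\nu$, $y^\nu$ and $1$, with $x,y>0$ and $x+y=1$. So Assumption 2 holds. If $m_v\le\max\{m_a,m_b\}$, then $\cos\gamma_v<0$. Otherwise
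$$
\cos\gamma_v=\frac{1-x^{2\nu}-y^{2\nu}}{2x^\nu y^\nu}.
$$
For $\nu\le1/2$ this is nonpositive. For $\nu>1/2$ it is continuous, is less than 1, and tends to 0 as $x\to0$ or $x\to1$. So $\gamma_v$ is bounded below by a positive constant depending only on $\nu$, and $\Gamma=O(n)$.

2. We have
$$
\frac{\gamma_v^2}{2}\ge1-\cos\gamma_v=\frac{(m_a+m_b-m_v)(m_a+m_b+m_v)}{2m_am_b}\ge\frac1H .
$$
Hence $\Gamma\le n\sqrt{H/2}$. □

**Remark.** Cherkashin and Petrov [2] proved that, for $0<\nu<1$, the branching points away from the terminals in a globally optimal planar transport network have valency 3. So regular networks are the ones that matter in that problem. Theorem 5.1 does not address the choice of the tree $T$.

## 6. Solution Analysis

In [10] it is shown that, for $n=4$, the facilities move along fixed circles when one terminal wanders. For general $n$ the picture is as follows.

**Theorem 6.1.** *Fix $T$, the weights and $P_1,\dots,P_{n-1}$. Consider the positions of $P_n$, other than these terminals, for which the optimal network is full. They split into at most*
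$$
\min\{n(10n^3)^s,\ n+2\pi\Gamma\}
$$
*disjoint regions. In each region the signs are constant, every facility stays on a fixed circle, and the cost equals $m_{v_*}|P_n-Q|$ for a fixed point $Q$. If $s=1$, there are at most $10(n-2)^3$ regions.*

**Proof.** The regions are the unions of the rays of the full fans of $v_*$, and (5.1) and (5.2) bound their number. If $s=1$, all side branches are leaves, and Theorem 4.1 applies directly.

In a full fan, induction with (2.5) shows that $m_vr(u)$ is the cost of the branch $T_v$. This gives the cost formula. Finally, write $r(u)=\langle\omega,u\rangle$ with $\omega\in\mathbb C$. Then $W_v=Q+\langle\omega,u\rangle u$ lies on the circle whose diameter joins $Q$ and $Q+\omega$. □

When the angles $\gamma_v$ are bounded below, the number of regions is linear in $n$. This fails for arbitrary weights.

**Theorem 6.2.** *For every $n\ge3$ there are a tree with $s=1$, weights and terminals $P_1,\dots,P_{n-1}$, satisfying Assumptions 1 and 2, such that at least $\lfloor n^2/4\rfloor$ sign vectors occur in full optimal networks as $P_n$ varies.*

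**Proof.** We grow the tree from one leaf. In each step we join the current top vertex $a$ and a new leaf $b$ to a new facility $v$. We are free to choose the position $Z$ of the new leaf, its weight $\mu$, and the angle $\gamma=\gamma_v$. The arcs of full fans are open.

Take a full state of $a$, with phantom terminal $Q$ and direction $u$, whose line misses $Z$. Let $\sigma$ be the sign of $(Z-Q)\times u$. Both numbers (2.3) tend to $+\infty$ as $\gamma\to0$, whatever $\mu$ is. So for small $\gamma$ this state, and all nearby states of its fan, extend to full states of $v$.

Now fix $\gamma$ and let $\mu\to0$. Then $\alpha_a\to0$ and $m_v\to m_a$, and the new phantom terminal
$$
Q_v=Q+\frac{\mu}{m_v}e^{-i\sigma\alpha_b}(Z-Q)
$$
tends to $Q$.

**(I)** We first construct, with $k$ leaves, $k$ full states with different sign vectors. Each will have its direction in the open right half-plane and will satisfy $Q+du=0$ for some $d>0$. In particular, all their lines pass through the origin. For $k=1$, take the leaf $-1$ and $u=1$.

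To pass from $k$ to $k+1$, choose $Z$ on the ray of the first state, beyond the origin and different from all terminals. The other lines miss $Z$. For small $\gamma$, and then small $\mu$, each of the other states gives a new state with direction $-Q_v/|Q_v|$.

The first state gives two. To see this, rotate the plane temporarily so that $Q=-d$ and $Z=D>0$, and put $\varepsilon=(\mu/m_v)\sin\alpha_b$. For either sign $\sigma$, as $\mu\to0$,
$$
\arg(-Q_v)\sim\sigma\varepsilon\,\frac{d+D}{d},\qquad \alpha_a\sim\varepsilon .
$$
So for $u_v=-Q_v/|Q_v|$, the direction $u_a$ has argument $\theta\sim\sigma\varepsilon D/d$. By (2.3),
$$
\rho_b=\frac{(d+D)\sin\theta}{\sigma\sin\gamma}>0,\qquad
\rho_a=\frac{(d+D)\sin(\theta+\sigma\gamma)}{\sigma\sin\gamma}\to d+D .
$$
Since $Z$ lies on the ray, $d+D>r_a(1)$. Thus (2.4) holds for both signs when $\mu$ is small.

**(II)** On a short vertical segment through the origin, mark $2l+1$ points $Y_0,Z_1,Y_1,\dots,Z_l,Y_l$ in this order, none of them a terminal. Each of the $k$ fans found in (I) contains a state whose line passes through $Y_j$, for every $j$. This gives $k(l+1)$ states. Any two of them either have different sign vectors or have some $Z_j$ on opposite sides.

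Add the leaves $Z_1,\dots,Z_l$ one at a time. At each step take $\gamma$, and then $\mu$, so small that all these states extend and their lines keep their sides with respect to the remaining points $Z_j$. The new sign records the side of the new leaf. We end with $k(l+1)$ different sign vectors.

Each of them gives a full optimal network when $P_n$ is placed on the corresponding ray. Here $n=k+l+1$, and the choice $k=\lfloor n/2\rfloor$ completes the proof. □

## 7. Conclusions

Under Assumptions 1 and 2, the phantom terminal construction can be carried out without exhaustive search, and it extends to all collisions at terminals. It needs quasi-polynomially many operations for arbitrary weights. It needs polynomially many for trees of bounded Strahler order, and for branched transport with a fixed exponent.

We have not proved a polynomial bound for all trees and all weights. Such a bound would follow from a polynomial bound on the number of fans. For full fans the largest possible number lies between $\lfloor n^2/4\rfloor$ and $n^{O(\log n)}$, and for $s=1$ it lies between $\lfloor n^2/4\rfloor$ and $10n^3$. Its true order of growth remains open. For the general theory of the equal-weighted case we refer to [6].
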